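# Nonstationary cluster points of the Gradient Sampling method with Ideal directions

Claude

*Autonomous unpublished manuscript*

### counterexamples and worst-case bounds

**Abstract** The Gradient Sampling method with Ideal directions (GSI) of Maleknia and Shamsi replaces the quadratic subproblem of gradient sampling, whenever it can, by a coordinatewise formula. It was asserted that, with probability 1, all its cluster points are Clarke stationary. We show that this is false. For all parameters and all $n\ge3$, there is a coercive maximum of two $C^\infty$ functions on $\mathbb R^n$ for which GSI, from a ball of starting points, almost surely has a nonstationary cluster point.

We also measure how bad such a point can be. Let $R$ be the ratio of the least to the greatest norm of its subgradients, and let $c$ be the Armijo parameter. On runs whose sampling radius tends to zero, almost surely $R^2\le\min\{1-1/n,\ 2/3+4c/9\}$. For $n\ge2$ and at least two samples, $R^2=\min\{1-1/n,\ 2/3\}$ can occur with probability arbitrarily close to 1.

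Finally, we consider the limited line search with $c\le1/3$, backtracking factor $\gamma\le0.9$, small tolerance $\nu$ and small radius $\varepsilon$. The known $O(1/(c\nu\varepsilon))$ bound on serious iterations is then attained, up to a factor depending only on $\gamma$, by well-conditioned convex piecewise linear functions of three variables.

**Keywords** nonsmooth optimization · gradient sampling · Ideal direction · Clarke stationarity · lower bound

**Mathematics Subject Classification** 65K05 · 90C26 · 90C60

## 1 Introduction

This paper is concerned with the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where the objective is locally Lipschitz and is of class $C^1$ on an open set of full measure. Such objectives are common in minimax fitting and eigenvalue optimization. Near a kink, one gradient says little about neighboring values, and steepest descent can stall at a nonstationary point [1].

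The Gradient Sampling (GS) method of Burke, Lewis and Overton [2] evaluates gradients at random points near the iterate. It then solves a quadratic problem (QP) for the shortest vector in their convex hull. Kiwiel [3] proved that, with probability 1, either the objective tends to $-\infty$ or every cluster point is Clarke stationary. A survey is given in [4].

To save QPs, Maleknia and Shamsi [5] first compute the shortest vector in the *bounding box* of the gradients. Their method, GSI, uses this Ideal vector whenever its norm exceeds the current tolerance. They state two main results.

- GSI retains the stationarity of all cluster points [5, Theorems 5.1 and 5.3].
- With a limited line search, tolerance $\nu$, radius $\varepsilon$ and initial gap $\Delta$, it makes $O(\Delta/(c\nu\varepsilon))$ serious iterations [5, Corollary 5.2].

Curtis and Li [6] discuss GSI and its asserted guarantee, and reduce the QP cost through inexact solves instead. Gebken [7] gives an example in which random sampling rarely detects $\varepsilon$-stationarity in high dimension. The order $\Delta/(\nu\varepsilon)$ is also the standard bound for Goldstein's conceptual method (see [8]), and Kornowski [9] proves oracle lower bounds for nonconvex Lipschitz objectives. We know of no earlier counterexample or lower bound that isolates the effect of Ideal directions.

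We determine how far the two results of [5] can be taken. The first is false, even for a maximum of two smooth functions of three variables (Theorem 5.1). On runs whose radius tends to zero, a weaker guarantee survives (Theorem 4.1). With at least two samples, its constant is exact in dimensions two and three, and its square is exact up to $4c/9$ in all higher dimensions (Theorem 5.2). The second result cannot be improved in order, even for convex functions with condition number below 7, in the parameter range of Theorem 6.1. On those functions GS obeys a bound independent of $\nu$.

Some ingredients have predecessors. Powell [10] made coordinate descent cycle near nonstationary points, and Mascarenhas [11] built a smooth objective around a prescribed, asymptotically cyclic orbit of BFGS. In Sect. 5.2 we adapt an observation of Asl and Overton [1]: in a valley that is steep relative to the Armijo parameter, gradient steps have bounded total length.

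Sections 2 and 3 fix the notation and describe the method. The surviving guarantee is proved in Sect. 4, and the counterexamples are constructed in Sect. 5. The iteration bound is treated in Sect. 6, and Sect. 7 contains closing remarks.

## 2 Preliminaries

Norms are Euclidean, $B(x,r)$ is a closed ball, and $e_1,\dots,e_n$ is the standard basis. Coordinates of $x$ are written $x_i$ and iterates $x^k$. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$.

**Assumption 2.1** The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and it is $C^1$ outside a closed null set.

The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. Any null set may be ignored in taking these limits. The map $\partial f$ is upper semicontinuous with compact convex values. By Lebourg's theorem, $f(y)-f(x)=\langle v,y-x\rangle$ for a subgradient $v$ at some point of $[x,y]$. See [12] for these facts.

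A point is *stationary* if $0\in\partial f(x)$. We measure nonstationarity by the scale-free ratio
$$R_f(x):=\frac{\min\{\|v\|:v\in\partial f(x)\}}{\max\{\|v\|:v\in\partial f(x)\}}\in[0,1],\qquad 0/0:=0 .$$

Two probabilistic facts will be used. First, there is $\alpha=\alpha(n)\in(0,1/2)$ such that a hyperplane within distance $\varepsilon/2$ of $x$ leaves at least the fraction $\alpha$ of $B(x,\varepsilon)$ on each side. The second is Lévy's extension of the Borel–Cantelli lemma [13, Sect. 12.15]: almost surely, if the conditional probabilities of an adapted sequence of events have infinite sum, then infinitely many of the events occur.

## 3 Background on the GSI method

For real numbers $a_0,\dots,a_m$, let $\operatorname{mm}(a_0,\dots,a_m)$ be the point of $[\min a_l,\max a_l]$ nearest to zero. For vectors, $\operatorname{mm}$ acts coordinatewise.

GSI has parameters $c,\gamma,\theta,\mu\in(0,1)$ and $\nu_0,\varepsilon_0>0$, and a sample size $m\ge1$. It starts at a point of differentiability. With zero stopping tolerances, iteration $k$ is as follows [5].

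1. Draw $y^1,\dots,y^m$ independently and uniformly from $B(x^k,\varepsilon_k)$. The *bundle* consists of the gradients at $x^k,y^1,\dots,y^m$. Let $g^k_{\rm I}$ be its $\operatorname{mm}$, and let $g^k_{\rm s}$ denote the shortest vector in its convex hull.
2. If $\|g^k_{\rm I}\|>\nu_k$, put $g^k=g^k_{\rm I}$. This is an *Ideal iteration*. Otherwise solve the QP and put $g^k=g^k_{\rm s}$.
3. If $\|g^k\|\le\nu_k$, keep the point, multiply $\nu_k$ by $\theta$ and $\varepsilon_k$ by $\mu$, and end the iteration with $t_k=0$. This is a *reduction*.
4. Otherwise keep $\nu_k$ and $\varepsilon_k$, and put $d^k=-g^k/\|g^k\|$. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$f(x^k+td^k)<f(x^k)-ct\|g^k\|.\tag{2}$$
5. Put $x^{k+1}=x^k+t_kd^k$. If $f$ is not differentiable there, move by at most $\min\{t_k,\varepsilon_k\}$ to a point of differentiability that still gives the decrease (2).

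The line search in Step 4 is called BALS. Its limited version, LBALS, tries only steps $t>\min\{1,\gamma\varepsilon_k/3\}$. If none passes, it returns $t_k=0$, giving a *null iteration*. Iterations with $t_k>0$ are *serious*. GS is the same method with $g^k=g^k_{\rm s}$ always.

Unless stated otherwise, our results cover both line searches and any rule in Step 5 that does not use future samples. We disregard the null event that a sample is a point of nondifferentiability. After $i$ reductions the run is at *level* $i$, with tolerance $\nu^{(i)}=\theta^i\nu_0$ and radius $\varepsilon^{(i)}=\mu^i\varepsilon_0$.

Three properties follow directly from the description.

- **(P1)** We have $\|g^k_{\rm I}\|\le\|g^k_{\rm s}\|\le\|\nabla f(x^k)\|$. Hence $\|\nabla f(x^k)\|\le\nu_k$ forces a reduction, whatever the samples.
- **(P2)** We have $f(x^k)-f(x^{k+1})\ge ct_k\|g^k\|\ge\frac c2\|g^k\|\,\|x^{k+1}-x^k\|$.
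- **(P3)** If $\varepsilon_k/2\le r\le1$ and (2) holds for all $t\in(0,r]$, then $t_k>\gamma r$.

## 4 Guarantees for cluster points

The constant $2/3$ comes from the following inequality.

**Lemma 4.1** For all $a,b,v\in\mathbb R^n$,
$$4\langle v,\operatorname{mm}(a,b)\rangle\ge\|a+b+v\|^2-2\left(\|a\|^2+\|b\|^2+\|v\|^2\right).$$

*Proof* It suffices to treat $n=1$. The right side equals $4av-(a+v-b)^2$. By symmetry it is at most $4\min\{av,bv,ab\}$. If $ab>0$, then $\operatorname{mm}(a,b)$ is $a$ or $b$. If $ab\le0$, it is zero. The inequality follows in each case. □

**Theorem 4.1** Let Assumption 2.1 hold, and let $m\ge1$.

1. On every run with $\varepsilon_k\to0$, each cluster point $\bar x$ has, for every $i$, a subgradient $v$ with $v_i=0$. In particular, $R_f(\bar x)^2\le1-1/n$.
2. With probability 1, if $\varepsilon_k\to0$, then each cluster point satisfies $R_f(\bar x)^2\le 2/3+4c/9$.

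*Proof* Note that $\varepsilon_k\to0$ implies $\nu_k\to0$.

1\. Suppose that no subgradient at $\bar x$ has $v_i=0$. By convexity and upper semicontinuity, there are $r,\sigma>0$ such that the $i$th coordinates of all subgradients on $B(\bar x,2r)$ have the same sign and modulus at least $\sigma$. For large $k$, the inclusion $x^k\in B(\bar x,r)$ therefore gives $\|g^k_{\rm I}\|\ge\sigma>\nu_k$. By (P2), such an iteration does not increase
$$\|x^k-\bar x\|+\frac{2}{c\sigma}\left(f(x^k)-f(\bar x)\right).$$
Since $f(x^k)\downarrow f(\bar x)$, this quantity is below $r$ for some large $k$. The run then stays in $B(\bar x,r)$ and makes no more reductions, a contradiction.

For the ratio, let $u\ne0$ be the shortest subgradient and $L$ the largest subgradient norm. Choose $i$ with $u_i^2\ge\|u\|^2/n$, and a subgradient $v$ with $v_i=0$. Then
$$\|u\|^2\le\langle u,v\rangle\le L\|u\|\sqrt{1-1/n}.$$

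2\. Let $\bar x$ be any point with $R_f(\bar x)^2>2/3+4c/9$. Choose a compact convex neighborhood $K$ of $\partial f(\bar x)$ whose least and greatest norms $\sigma$ and $L$ satisfy
$$\beta:=\tfrac14(9\sigma^2-6L^2)-cL^2>0 .$$
Choose $r\in(0,1)$ with $\partial f(B(\bar x,2r))\subset K$. By Lemma 4.1,
$$\langle v,\operatorname{mm}(a,b)\rangle\ge cL^2+\beta\qquad\text{for all }a,b,v\in K.$$
Cover $K$ by finitely many axis-parallel cubes of diameter $\beta/(2L)$, say $Q$ of them.

Call $k$ *eligible* if $x^k\in B(\bar x,r)$, $\varepsilon_k\le r$ and $\nu_k\le cL$. At such an iteration, with conditional probability at least $Q^{-m}$, the gradients at $y^1,\dots,y^m$ lie in one cube. In that case, comparing coordinates gives
$$\|g^k_{\rm I}-\operatorname{mm}(\nabla f(x^k),\nabla f(y^1))\|\le\beta/(2L).$$
Consequently
$$\langle v,g^k_{\rm I}\rangle>cL^2\ge c\|g^k_{\rm I}\|^2\qquad\text{for all }v\in K.$$
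Thus $\|g^k_{\rm I}\|>cL$, and the iteration is Ideal. Lebourg's theorem gives (2) for all $t\le r$. By (P2) and (P3), $f$ decreases by at least $c^2\gamma rL$.

Only finitely many iterations starting in $B(\bar x,r)$ can give this decrease. By Lévy's lemma, there are almost surely finitely many eligible indices. The interiors of countably many such balls cover all points that violate the bound, which proves the assertion. □

**Remark 4.1** The last paragraph of the proof of [5, Theorem 5.1] deduces summability of step lengths from a lower bound on $\|g^k_{\rm s}\|$. However, (P2) involves $\|g^k\|$, which can be much smaller in an Ideal iteration.

The proof of [5, Theorem 5.3] treats only the iterates at which reductions occur. If there are infinitely many of these, their cluster points are indeed stationary, by upper semicontinuity. So the stationarity certificate issued at a reduction is valid. It is the assertion about all cluster points that fails.

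## 5 Nonstationary cluster points

In both examples the run travels around an almost equilateral triangle with unit sides. Near one vertex, the nonstationary origin, a short Ideal vector sends the run away before any QP is solved. Near the other two vertices $f$ is smooth. There the run reduces its tolerances and is steered back.

Throughout this section $n\ge2$, and $c,\gamma,\theta,\mu,\nu_0,\varepsilon_0$ are fixed.

### 5.1 The return mechanism

Put $s_j=2^{-j^2}$ and $w=-(e_1+\sqrt3e_2)/2$. The run will pass near the points
$$p^j=2^{-j}u+s_ju',$$
where $u,u'$ are fixed vectors with $\langle u,w\rangle\ne0$. Define, near $-e_1$ and near $w$ respectively,
$$\varphi_1(y)=\frac{\sqrt3}{2}\left(\arcsin\frac{\|y\|}{2}+\arcsin\frac{y_2}{\|y\|}\right),\qquad\varphi_2(y)=\|y\| .$$
Let $T_l(y)=y-\nabla\varphi_l(y)/\|\nabla\varphi_l(y)\|$ for $l=1,2$.

Write $r=\|y\|$. The gradient of the first arcsine is radial, with length $(4-r^2)^{-1/2}$. The gradient of the second is orthogonal to $y$, with length $1/r$. The unit vector along $\nabla\varphi_1$ therefore has radial component $r/2$. It follows that
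$$\|T_1(y)\|=1,\qquad T_2(T_1(y))=0 .\tag{3}$$
Also $T_1(-e_1)=w$ and $\|\nabla\varphi_1(-e_1)\|=1$. Set
$$q^{j,1}=p^j-e_1,\qquad q^{j,2}=p^{j+1}+T_1(q^{j,1}-p^{j+1}),$$
$$V_{j,l}=B(q^{j,l},4^{-j}),\qquad U_j=B(q^{j,1},8^{-j}).$$

On $V_{j,1}$ we have $\|x+e_1\|=2^{-j}(\|u\|+o(1))$. On $V_{j,2}$, (3) gives $\|x\|^2-1=2^{-j}(\langle u,w\rangle+o(1))$. Hence, for a sufficiently large $J\ge3$, the following hold for all $j\ge J$.

- The balls $V_{j,l}$ are pairwise disjoint and lie in $\{1/2<\|x\|<2\}$.
- The function $\varphi_l(\cdot-p^{j+1})$ is smooth near $V_{j,l}$, with gradient norm in $(\theta^{1/4},\theta^{-1/4})$.
- The map $x\mapsto p^{j+1}+T_1(x-p^{j+1})$ sends $U_j$ into $B(q^{j,2},4^{-j}/4)$.

Fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals 1 on $B(0,1/2)$ and 0 outside $B(0,1)$.

**Lemma 5.1** Let $j\ge J$ and $\delta>0$. Let $i_0$ be a level and $Z\subset U_j$ a finite set. There are a level $i>i_0$ with $\nu^{(i)},\varepsilon^{(i)}\le\delta$ and a $C^\infty$ function $\Phi_j$, supported in $V_{j,1}\cup V_{j,2}$, with the following properties.

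1. We have $0\le\Phi_j\le s_j/3$. For $N\le j$, we have $\|\Phi_j\|_{C^N}\le C_N4^{Nj}s_j+2^{-j}$, where $C_N$ depends only on $N$ and $\chi$.
2. Suppose that $f=\Phi_j$ on $V_{j,1}\cup V_{j,2}$ and $f\le s_j/16$ on $B(p^{j+1},\delta)$. Then, for all $m$ and all samples, a run at $x\in U_j$ with level at most $i_0$ reaches $B(p^{j+1},\delta)$ at level $i$. If $x\in Z$ and $f$ is differentiable at $p^{j+1}$, it reaches $p^{j+1}$ exactly.

*Proof* Translate $p^{j+1}$ to the origin, and put $Y_1=Z$ and $Y_2=T_1(Z)$. For small $\rho>0$, define
$$\tilde\varphi_l(x)=\varphi_l(x)+\sum_{y\in Y_l}\chi\!\left(\frac{x-y}{\rho}\right)\bigl(\varphi_l(y)+\langle\nabla\varphi_l(y),x-y\rangle-\varphi_l(x)\bigr).$$
For $y\in Y_l$, this function is affine on $B(y,\rho/2)$ with gradient $\nabla\varphi_l(y)$. It differs from $\varphi_l$ by $O(\rho)$ in the $C^1$ norm. With $\eta=\nu^{(i)}/\sqrt\theta$, put
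$$\Phi_j(x)=\sum_{l=1}^2\chi\bigl(4^j(x-q^{j,l})\bigr)\left(\frac{s_j}{2^{l+1}}+\eta\tilde\varphi_l(x)\right).$$
We choose $\rho$ small and then $i$ large. Since $\eta\to0$, property 1 holds.

On the balls $B(q^{j,l},4^{-j}/2)$ we have
$$\theta^{-1/4}\nu^{(i)}<\|\nabla f\|<\nu^{(i-1)} .$$
By (P1), the run stays at $x$ and makes reductions until it reaches level $i$.

Consider level $i$ at a point $z\in B(q^{j,l},4^{-j}/3)$. As $i\to\infty$, the vector $g_{\rm I}/\eta$ tends to $\nabla\tilde\varphi_l(z)$, uniformly in $z$, $m$ and the samples. For large $i$ the iteration is therefore Ideal, and the unit trial step ends within $O(\rho)+o(1)$ of $T_l(z)$. It ends exactly at $T_l(z)$ if $z\in Y_l$ and $\varepsilon^{(i)}<\rho/2$.

Thus the first unit step ends in $B(q^{j,2},4^{-j}/3)$. By (3), the second ends in $B(0,\delta/2)$, and at $0$ if $x\in Z$. The three successive values of $f$ are $s_j/4+O(\eta)$, $s_j/8+O(\eta)$ and at most $s_j/16$. Since $\|g^k\|=O(\eta)$, both steps satisfy (2). Step 5 can move the last point by at most $\varepsilon^{(i)}\le\delta/2$. □

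Given a locally Lipschitz function $h$, we shall use the objective
$$f(x)=\chi(2x)h(x)+\bigl(1-\chi(x/4)\bigr)\|x\|^2+\sum_{j\ge J}\Phi_j(x).\tag{4}$$
The series converges in every $C^N$ norm by property 1. The function $f$ is coercive, equals $h$ on $B(0,1/4)$, and equals $\Phi_j$ on $V_{j,1}\cup V_{j,2}$. Moreover, $f\ge\min\{0,h\}$ everywhere.

We apply Lemma 5.1 successively for $j=J,J+1,\dots$. Each time, $i_0$ is the level obtained in the preceding application, with $i_0=0$ at first. In both examples $h\le4s_{j+1}$ on $B(p^{j+1},s_{j+1}/4)$, and we take $\delta\le s_{j+1}/4$. The hypothesis $f\le s_j/16$ then holds for large $J$. All further requirements on $J$ involve only data fixed before this induction.

### 5.2 A maximum of two smooth functions

**Theorem 5.1** Let $n\ge3$, and let $c,\gamma,\theta,\mu,\nu_0,\varepsilon_0$ be arbitrary. There are a ball $U$ and a coercive function $f=\max\{f_1,f_2\}$ satisfying Assumption 2.1, with $f_1,f_2\in C^\infty(\mathbb R^n)$ and $0\notin\partial f(0)$, such that the following holds. For every $x^0\in U$ and every $m\ge1$, with probability 1, $\varepsilon_k\to0$ and the origin is a cluster point of GSI.

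*Proof* Put
$$\ell(x)=\kappa(x_2+x_3),\qquad h(x)=|x_2-x_3|+(2+x_1)\ell(x).$$
Choose $\kappa>0$ so small that $f_0(x):=\chi(2x)(2+x_1)\ell(x)$ is $(c/4)$-Lipschitz. In particular, $\|\nabla\ell\|\le1/8$.

Take $u=e_1$ and $u'=(e_2+e_3)/(2\kappa)$. Then $\ell(p^j)=s_j$, and $p^j$ lies on the hyperplane $P=\{x_2=x_3\}$. Use Lemma 5.1 with $Z=\emptyset$ and $\delta=cs_{j+1}/32$, define $f$ by (4), and let $U=U_J$. Since $\chi\ge0$, the function $f$ is a maximum of two smooth functions. It is smooth outside $P$, and
$$\partial f(0)=\{t(e_2-e_3)+2\kappa(e_2+e_3):|t|\le1\}\not\ni0 .$$

By the lemma, it suffices to prove the following claim. *A run in $B(p^j,cs_j/32)$ with $\nu_k,\varepsilon_k\le cs_j/32$ almost surely reaches $U_j$ without a reduction.*

Suppose that $x^k\in B(p^j,s_j/4)$. Throughout the sampling ball we have $f=h$, $\ell\ge s_j/2$ and $x_1>0$. The points of differentiability there are those outside $P$, and at these points
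$$\nabla f=\pm(e_2-e_3)+\nabla f_0 .$$

*Case 1: the points $x^k,y^1,\dots,y^k{}^{}$ of the bundle lie on both sides of $P$.* The second and third partial derivatives take both signs, while $\partial f/\partial x_1=\ell$. Hence $g^k_{\rm I}=\beta e_1$ with $s_j/2\le\beta\le\ell(x^k)$. The iteration is Ideal, the point $x^k-e_1$ lies in $U_j$, and
$$f(x^k-e_1)\le s_j/3<\ell(x^k)\le f(x^k)-c\beta .$$
The unit step is accepted, and the run reaches $U_j$.

*Case 2: these points lie on one side of $P$.* Now $\|g^k_{\rm I}\|\ge3\sqrt2/4>1$, so the iteration is again Ideal. The function $W=f-f_0$ is nonnegative on $\mathbb R^n$, and (P2) gives
$$W(x^k)-W(x^{k+1})\ge\tfrac c4\|x^{k+1}-x^k\| .$$
Initially $W\le\sqrt2\,cs_j/32$. Consecutive iterations of this kind thus have total length at most $\sqrt2\,s_j/8$. Since $1/32+\sqrt2/8<1/4$, they keep the run in $B(p^j,s_j/4)$.

Suppose that Case 2 occurs forever, with radius $\varepsilon$. Then $t_k\to0$ by (P2). If $\operatorname{dist}(x^k,P)>\varepsilon/2$, then $\nabla f=g^k+O(\varepsilon)$ on $B(x^k,\varepsilon/2)$, with a constant independent of $j$. For large $J$, this gives (2) for all $t\le\varepsilon/2$, and so $t_k>\gamma\varepsilon/2$.

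Hence eventually $\operatorname{dist}(x^k,P)\le\varepsilon/2$. From then on, Case 1 has conditional probability at least $\alpha$ at every iteration. By Lévy's lemma, the event that Case 2 occurs forever has probability zero. □

### 5.3 Sharpness of the guarantee

The next example places a special gradient at every point that the run is likely to visit near the origin. The samples rarely see this gradient.

**Theorem 5.2** Let $n\ge2$ and $\beta\in(0,1)$, and let $c,\gamma,\theta,\mu,\nu_0,\varepsilon_0$ be arbitrary. There are a coercive $f$ satisfying Assumption 2.1 and a starting point such that
$$R_f(0)^2=\min\{1-1/n,\ 2/3\}$$
and the following holds. For every $m\ge2$, with probability at least $1-\beta$, $\varepsilon_k\to0$ and the origin is a cluster point of GSI.

*Proof* *Step 1: the form of the objective.* Put $\bar n=\min\{n,3\}$ and $v^i=e_1+\dots+e_{\bar n}-e_i$ for $1\le i\le\bar n$. Define the $\sqrt2$-Lipschitz functions
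$$H(x)=\max_{2\le i\le\bar n}\langle v^i,x\rangle,\qquad \xi(x)=H(x)-\langle v^1,x\rangle=x_1-\min_{2\le i\le\bar n}x_i .$$
Take $u'=e_1$. Take $u=-e_2$ if $\bar n=2$, and $u=e_1-e_2-e_3$ if $\bar n=3$. Then
$$H(p^j)=s_j,\qquad \xi(p^j)=(\bar n-1)2^{-j}+s_j .$$

Put $\sigma_j=s_j/4$. Let $\phi:\mathbb R\to\mathbb R$ be the Lipschitz function with $\phi(0)=0$ that has slope $\sigma_j$ on $[p^j_1-\sigma_j,\,p^j_1+\sigma_j]$ for each $j>J$, and slope zero elsewhere. We use (4) with
$$h(x)=H(x)-\bigl|E\cap(-\infty,\xi(x)]\bigr|+\phi(x_1),\qquad E=\bigcup_{j>J}E_j .$$
The set $E_j$, chosen in Step 2, is a finite union of compact intervals within distance $s_j$ of $\xi(p^j)$, and $0<|E_j|\le s_j/16$.

The function $h$ is Lipschitz and is locally affine outside a closed null set. For large $J$,
$$h\le2s_j\ \text{ on }B(p^j,s_j/4),\qquad h\ge3s_j/4\ \text{ on }B(p^j,s_j/16).\tag{5}$$
At almost every point of $B(p^j,s_j/4)$, the gradient is $v^i+\sigma_je_1$ for some $i$. We call $i$ the *type* of the point. The type is 1 if $\xi(x)\in E_j$. Otherwise it is the index attaining the maximum in $H$.

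All types occur in each of these balls, and $\phi'(t)\to0$ as $t\to0$. Therefore $\partial f(0)=\operatorname{co}\{v^1,\dots,v^{\bar n}\}$. The shortest element is the centroid, whose squared norm is $(\bar n-1)^2/\bar n$. Since $\|v^i\|^2=\bar n-1$, we obtain $R_f(0)^2=1-1/\bar n$.

*Step 2: the inductive choices.* Put $x^0=q^{J,1}$ and $Z_J=\{x^0\}$. Given $Z_{j-1}$, apply Lemma 5.1 with index $j-1$, $Z=Z_{j-1}$ and $\delta=s_j/8$. Let $\varepsilon\le s_j/8$ be the resulting radius. The resulting tolerance is less than $\sigma_j$.

Since $\partial\xi/\partial x_1=1$, Fubini's theorem gives $C=C(n)$ such that $\{\xi\in A\}$ occupies at most the fraction $C|A|/\varepsilon$ of any ball of radius $\varepsilon$. Choose an integer $N$, and then $\zeta>0$, such that
$$\left(1-\frac{\alpha^2}{4}\right)^N\le\frac{\beta}{2^{j+1}},\qquad \left(\frac5c\right)^N\zeta\le\frac\varepsilon2,\qquad \frac{C\zeta}{\varepsilon}\le\min\left\{\frac\alpha2,\frac{\beta}{2^{j+1}N}\right\}.\tag{6}$$

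If $\bar n=3$, let $\mathcal D$ consist of the unit vectors along $-(e_i+\sigma_je_1)$ for $i=2,3$. If $\bar n=2$, let $\mathcal D=\emptyset$. Let $S$ be the set of points of $B(p^j,\varepsilon/2)$ obtained from $p^j$ by adding at most $N$ vectors $\gamma^ld$, with integers $l\ge0$ and $d\in\mathcal D$.

The set $S$ is compact and countable. Hence there is $\omega\in(0,\varepsilon)$ such that the closed $2\omega$-neighborhood of $\xi(S)$ has measure at most $\zeta$. Take this neighborhood as $E_j$. It meets the requirements of Step 1. For every $x\in S$, the function $f$ is affine of type 1 on $B(x,\omega)$.

Let $S'\subset S$ be the finite subset obtained using only lengths $\gamma^l>\gamma\omega$. Put $Z_j=S'-e_1\subset U_j$. This completes the induction.

*Step 3: the run from $p^j$.* By Lemma 5.1, a run that reaches $Z_{j-1}$ continues to $p^j$. Consider one of the next $N$ iterations, at a point $x\in S'$, and put $\rho=\|x-p^j\|$. The bundle contains type 1, so there are three cases.

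*Case A: all types occur.* Then $g_{\rm I}=\sigma_je_1$, and the iteration is Ideal. By (5),
$$f(x-e_1)\le s_j/3<f(x)-c\sigma_j .$$
The run moves to $Z_j$. Each type other than 1 has sampling probability at least $\alpha/2$. Since $m\ge2$, this case has conditional probability at least $\alpha^2/4$.

*Case B: only type 1 occurs.* This has conditional probability at most $C\zeta/\varepsilon$, and we count it as a failure.

*Case C: $\bar n=3$ and exactly one type $i\in\{2,3\}$ is missing.* Then $g_{\rm I}=e_i+\sigma_je_1$, and the direction $d$ belongs to $\mathcal D$. We bound the decrease of each term of $h$ along $d$. First,
$$H(x+td)\ge\langle v^i,x+td\rangle\ge H(x)-2\rho-\sigma_jt .$$
Second, $\phi$ decreases by at most $\sigma_jt$, because $|d_1|\le\sigma_j$.

Third, the subtracted measure increases by at most $|E\cap[\xi(x),\xi(x)+2t]|$. This interval misses $E_l$ for $l>j$. It meets $E_l$ with $l<j$ only if $2t\ge2^{-l-2}$. The increase is thus at most $\zeta+t\sum_{l>J}2^{l+3}s_l$. For large $J$, we conclude that
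$$h(x+td)\ge f(x)-2\rho-\zeta-ct/2 .$$

If $t\ge(4\rho+2\zeta)/c$, it follows that $h(x+td)\ge f(x)-ct$. The same bound holds for $f(x+td)$. Indeed, either $x+td\in B(0,1/4)$, where $f=h$, or $t\ge1/8$. In the second case $f(x)-ct\le0$ for large $J$, and $f\ge\min\{0,h\}$ applies.

Since $\|g_{\rm I}\|\ge1$, such steps fail (2). The new distance $\rho'$ from $p^j$ therefore satisfies
$$\rho'+\zeta\le(5/c)(\rho+\zeta).$$
By (6), $N$ successive iterations of this kind keep the run in $B(p^j,\varepsilon/2)$.

Also $\langle\nabla f(x),g_{\rm I}\rangle=\|g_{\rm I}\|^2$, so every $t\le\omega$ satisfies (2). Hence $t_k>\gamma\omega$, or $t_k=0$ under LBALS. The new point is again in $S'$, and Step 5 does not move it.

*Step 4: the probability of success.* By (6), with conditional probability at least $1-2^{-j}\beta$, Case A occurs within $N$ iterations and before Case B. Summing the failure probabilities over $j>J$ shows that the run visits every $p^j$, $j>J$, with probability at least $1-\beta$. The level increases between visits, so $\varepsilon_k\to0$. □

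For $m\ge2$, Theorems 4.1 and 5.2 identify the worst ratio that occurs with positive probability on runs with $\varepsilon_k\to0$. It is $1/\sqrt2$ for $n=2$ and $\sqrt{2/3}$ for $n=3$. For every $n\ge4$, its square lies in $[2/3,\ 2/3+4c/9]$. The experiments in [5] use $c=10^{-6}$.

## 6 A lower bound for the number of serious iterations

In this section the line search is LBALS, and $\nu_0=\nu$, $\varepsilon_0=\varepsilon$. If $f(x^0)-\inf f\le\Delta$ and $\gamma\varepsilon<3$, then [5, Corollary 5.2] bounds the number of serious iterations before the first reduction by
$$\left\lfloor\frac{3\Delta}{c\gamma\nu\varepsilon}\right\rfloor+1 .\tag{7}$$
We match this bound with a small perturbation of a translate of $\max\{x_1,x_2,x_3,-x_1-x_2-x_3\}$. GSI will descend along a triangular helix of very small pitch.

**Theorem 6.1** Let $c\le1/3$, $\gamma\le9/10$, $\nu\le1/200$, $\varepsilon\le1/12$ and $\Delta\ge48\varepsilon/\gamma$. There is a maximum $f$ of seven affine functions on $\mathbb R^3$, with a minimizer $x^*$, such that
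$$\tfrac14\|x-x^*\|\le f(x)-f(x^*)\le\sqrt3\,\|x-x^*\|\qquad\text{for all }x.\tag{8}$$
There is also a nonempty open set $X$, on which $f-f(x^*)\le\Delta$, such that the following hold with LBALS for every $x^0\in X$ and $m\ge1$.

1. With probability 1, GSI makes at least $\lfloor\gamma\Delta/(72c\nu\varepsilon)\rfloor$ serious iterations before it solves any QP, and hence before any reduction.
2. GS makes at most $12\Delta/(c\gamma\varepsilon)$ serious iterations before its first reduction.

*Proof* *Step 1: construction.* Let $\tau$ be the smallest member of $\{1,\gamma,\gamma^2,\dots\}$ with $\tau\ge12\varepsilon$. Then $\tau<12\varepsilon/\gamma\le\Delta/4$. Put $\eta=2\nu\le0.01$ and $\lambda=3c\nu\le\eta/2$.

Choose $p,q>0$ with $p^2+q^2=1$ and $q-p=3\lambda$. Then $0.69<p<q<0.72$. Define
$$d=(p,-q,0),\qquad a=e_3+\eta(-p,q,p-q),\qquad b=e_2+\eta(-2,3,-1).$$
With $\mathbf 1=(1,1,1)$, we have $\langle a,\mathbf 1\rangle=\langle b,\mathbf 1\rangle=1$ and
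$$\operatorname{mm}(a,b)=-\eta d,\qquad \langle a,b\rangle=\eta(q-1)+\eta^2(p+4q)<0 .\tag{9}$$
Moreover, $\|a-e_3\|\le1.01\eta$ and $\|b-e_2\|\le3.75\eta$. Thus both vectors have norm in $[0.9,1.1]$.

Let $\Pi x=(x_3,x_1,x_2)$ and $Mx=\Pi x+\tau d$. Then $M^3x=x-3\lambda\tau\mathbf 1$. The affine functions
$$A_j(x)=\langle a,M^{-j}x\rangle-j\lambda\tau,\qquad B_j(x)=\langle b,M^{-j}x\rangle-j\lambda\tau$$
therefore depend only on $j$ modulo 3. Their gradients are $\Pi^ja$ and $\Pi^jb$. Put
$$F=\max_j\max\{A_j,B_j\},\qquad G(x)=-\langle\mathbf 1,x\rangle-4(\Delta-\tau),\qquad f=\max\{F,G\}.$$
Then $F(Mx)=F(x)-\lambda\tau$ and $G(Mx)=G(x)+3\lambda\tau$.

*Step 2: the active pieces.* Direct substitution gives
$$\begin{aligned}
A_{-1}(0)&=-(\eta-\lambda)\tau, & B_1(0)&=-\bigl(\eta(2q-p)+\lambda\bigr)\tau,\\
A_1(0)&=-(p+\eta p^2+\lambda)\tau, & B_{-1}(0)&=-\bigl(q+\eta(2p+3q)-\lambda\bigr)\tau .
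\end{aligned}$$
The two values in the first row are at most $-\eta\tau/2$. Since $\|\Pi^{-1}a-b\|=\|\Pi b-a\|<5\eta$, we have $A_{-1}<B_0$ and $B_1<A_0$ on $B(0,\tau/10)$. The values in the second row are at most $-0.69\tau$, so $A_1$ and $B_{-1}$ are also below $A_0$ on that ball.

Let $K=\lfloor(\Delta-2\tau)/(\lambda\tau)\rfloor$. For $0\le j\le K$ and $\|y\|\le\tau/10$, we have $G(y)+4j\lambda\tau<-3\tau<F(y)$. Hence
$$f(M^jy)=\max\{\langle a,y\rangle,\langle b,y\rangle\}-j\lambda\tau .\tag{10}$$

*Step 3: the run of GSI.* Put $r=c\gamma\nu\varepsilon$ and
$$X=\{y:\ \|y\|<r,\ \ \langle a-b,\Pi^ly\rangle\ne0\ \text{ for }l=0,1,2\}.$$
This open set is invariant under $\Pi$. Suppose that the iterate is $M^jy$, with $y\in X$ and $0\le j<K$.

Since $\operatorname{mm}$ commutes with $\Pi$, we may describe the iteration at $y$ for the function $\tilde f=f\circ M^j+j\lambda\tau$. Note that $\tilde f\ge F$. The sampling ball lies in the interior of $B(0,\tau/10)$, so by (10) the bundle contains only $a$ and $b$.

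Suppose that it contains just one of them. That vector is $g_{\rm I}$, and the iteration is Ideal. By (9), the other linear function in (10) increases along the search direction. Thus $\tilde f$ can decrease by at most $2.2r$. A step accepted by LBALS must decrease it by more than $0.3c\gamma\varepsilon>2.2r$. The iteration is therefore null.

Suppose that it contains both. This has conditional probability at least $\alpha$. By (9), $\|g_{\rm I}\|=2\nu$, so the iteration is Ideal with direction $d$. Any trial step $t>\tau$ satisfies $t\ge10\tau/9$. Since $A_1(\tau d)=-\lambda\tau$ and $\langle\Pi a,d\rangle=p+\eta p^2$,
$$\tilde f(y+td)\ge A_1(y+td)\ge-1.1r-\lambda\tau+0.69(t-\tau)>1.1r\ge\tilde f(y).$$
Such a step is rejected.

For $t=\tau$, the trial point is $M(\Pi^{-1}y)$. By (10), the decrease is at least $\lambda\tau-2.2r$. This exceeds $c\eta\tau$, because $(\lambda-c\eta)\tau=c\nu\tau\ge12r$. The step is accepted. The new iterate lies in $M^{j+1}X$, where $f$ is differentiable.

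Almost surely, GSI thus makes $K$ serious iterations without a QP. Assertion 1 follows from
$$K\ge\left\lfloor\frac{\Delta}{2\lambda\tau}\right\rfloor\ge\left\lfloor\frac{\gamma\Delta}{72c\nu\varepsilon}\right\rfloor .$$

*Step 4: the gap, the conditioning and GS.* We have
$$4f\ge A_{-1}+A_0+A_1+G\ge-4\Delta+3\tau,$$
while $f\le1.1r$ on $X$. So $f-\inf f\le\Delta$ on $X$.

The simplex with vertices $e_1,e_2,e_3,-\mathbf 1$ contains the origin. Its facet planes are at distance at least $1/\sqrt{11}>0.3$ from the origin. Each of the seven gradients lies within $0.04$ of a vertex, which sorts them into four nonempty groups.

If a set of these gradients misses a group, its convex hull is at distance more than $1/4$ from the origin. If it meets all four groups, its convex hull contains $B(0,1/4)$, as a comparison of support functions shows.

In particular, $f$ is coercive and has a minimizer $x^*$. Since $0\in\partial f(x^*)$, we get $B(0,1/4)\subset\partial f(x^*)$. Together with the Lipschitz constant $\sqrt3$, this proves (8).

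The same alternative shows that $\|g^k_{\rm s}\|>1/4$ in every serious iteration of GS. Each such iteration lowers $f$ by at least $c\gamma\varepsilon/12$, which proves assertion 2. □

Up to rounding, this lower bound differs from (7) by the factor $216/\gamma^2$. For the small-scale parameter values of [5], namely $c=10^{-6}$, $\gamma=1/2$ and $\nu=\varepsilon=10^{-3}$, it exceeds $6\times10^9$ when $\Delta=1$. This is a worst-case statement: the function depends on the parameters, and $X$ is small.

## 7 Conclusion

Ideal directions change the guarantees of gradient sampling. Cluster points need not be Clarke stationary, even for a maximum of two smooth functions. When the radius tends to zero they remain stationary coordinate by coordinate. With at least two samples, we determined the worst value of $R_f^2$ exactly for $n\le3$ and within $4c/9$ for larger $n$. With the limited line search, the iteration bound of [5] has the right order already for well-conditioned convex problems in three variables.

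Both effects arise because a very short Ideal vector is accepted while the QP would give a long one. One remedy is to require also $\|g^k_{\rm I}\|\ge\kappa\|\nabla f(x^k)\|$ for a fixed $\kappa\in(0,1)$. Then $\|g^k\|\ge\kappa\|g^k_{\rm s}\|$, and the argument for part 1 of Theorem 4.1 gives Clarke stationarity on every run with $\varepsilon_k\to0$.

The exact dependence of the worst ratio on $c$ for $n\ge4$ is left open. So is the existence of a semialgebraic counterexample.
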